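# Linguistic Diversity under a Changing Shared Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Thejaswi, Kulshreshta and Oettershagen, authors who fully conform to one fixed language model lose all linguistic diversity. We ask how much diversity the same authors can keep if the shared model's style changes over time, so that unequal adaptation rates are their only source of variation. We solve the problem exactly under each of two constraints. If the model must stay within average Kullback–Leibler divergence $I$ of a reference style, the supremum of long-run Jensen–Shannon diversity over all populations is that of a nested family of uniform distributions. For large populations it behaves as $(\log 2)I/4$ for small $I$, and equals $\log 2-(\pi^2/12+2\log 2)/I+O(I^{-2})$ for large $I$. The latter expansion also holds for unconstrained models on $m$ features, with $I=\log m$. If instead the model's rate of change is bounded, we find the supremum for every given population and show that sliding windows of features approach it. Finally, for every population, alternating two styles achieves a universal constant fraction of the optimum.

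**Keywords:** Linguistic monoculture, Model drift, Jensen–Shannon divergence

## 1 Introduction

When many people write with the same large language model (LLM), their writing may come to resemble the model's, and hence one another's. Thejaswi, Kulshreshta and Oettershagen [1] formalize this *linguistic monoculture* by treating authors and models as distributions over linguistic features. Author $i$ moves at rate $\alpha_i$ toward a mixture of a preferred style and the model's style, with conformity weight $\lambda$ on the model. Under a shared model, fixed or retrained on its users, the limiting diversity is $O(1-\lambda)$. The remedies in [1] give different authors different targets, through private preferences or personalization.

In every mechanism analyzed there, the model's style converges, and the rates $\alpha_i$ drop out of the limit. Deployed models, however, change measurably from one release to the next [2]. When a model changes, a fast adapter writes like its current version and a slow adapter like a blend of earlier ones. This leads to our question:

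> ***How much linguistic diversity can a single shared model sustain among fully conforming authors by changing its style, and how should it change?***

We allow every sequence of model styles, so our upper bounds also cover every rule for retraining a shared model. Our contributions follow, with proofs collected in the appendices.

1. **An entropy bound on disagreement.** On average over time, the Kullback–Leibler (KL) divergence of a faster author from a slower one is at most the difference of their entropies (Section 3.1).
2. **The exact limit on diversity.** We determine the supremum of diversity over models that stay within a given KL divergence of a reference style. With $m$ features and many authors, the optimum falls short of $\log 2$ by $(\pi^2/12+2\log2+o(1))/\log m$ (Section 3.2).
3. **Optimal schedules for a given population.** For arbitrary rates, we determine the exact trade-off between diversity and the model's rate of change. We also determine the optimum under a KL constraint, up to universal constants, on any feature set (Section 4).

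**Related work.**

*Linguistic monoculture and opinion dynamics.* The closest work is [1], whose author dynamics and diversity measures we adopt. Its Propositions 3.1–3.6 treat fixed and averaging models, in the tradition of Friedkin and Johnsen [3]. Tomašev, Franklin and Osindero [4] study users and personal assistants who track a drifting environment, with a focus on how far they lag behind it. We know of no earlier solution to the extremal problems considered here.

*Disagreement from unequal updating.* That a common signal can produce disagreement among people who absorb it at different speeds is familiar from work on inflation expectations [5, 6]. Our contribution is to determine how large the effect can be and which signals maximize it.

*Martingales of beliefs.* Along a martingale of distributions, expected KL divergence equals expected entropy loss. Such budgets are used to bound or optimize the movement of Bayesian beliefs [7, 8]. Authors with different rates do not form a martingale, but we show that one direction of the identity survives.

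*Divergence inequalities and quantization.* Lemma 3.2 is a joint-range inequality of the kind studied in [9], and we claim no novelty for it. Theorem 4.1 uses the quadrangle inequality from channel quantization [10, 11]. We include short proofs of both tools.

## 2 A Mathematical Framework for Changing Shared Models

There are $n\ge2$ authors and $m\ge2$ features. A *style* is a point of the probability simplex $\Delta^{m-1}$. Logarithms are natural, $H$ is Shannon entropy, and $U(A)$ is the uniform distribution on $A$. We write $\operatorname{avg}_{i\ne j}$ for $\frac1{n(n-1)}\sum_{i\ne j}$. The Jensen–Shannon divergence is
$$JS(p,p')=\tfrac12KL\big(p\,\|\,\tfrac{p+p'}2\big)+\tfrac12KL\big(p'\,\|\,\tfrac{p+p'}2\big)\in[0,\log2].$$
As in [1], diversity and quadratic diversity are
$$D(p_1,\dots,p_n)=\operatorname{avg}_{i\ne j}JS(p_i,p_j),\qquad \widehat D(p_1,\dots,p_n)=\tfrac12\operatorname{avg}_{i\ne j}\|p_i-p_j\|_2^2 .$$

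**Interaction Mechanism (Shared model with a style schedule).** A *schedule* is any sequence of styles $(q^t)_{t\ge0}$. Author $i$ has an adaptation rate $\alpha_i\in(0,1]$ and a preferred style $r_i$. At common conformity $\lambda\in[0,1]$, their style evolves as
$$p_i^{t+1}=(1-\alpha_i)\,p_i^t+\alpha_i\big((1-\lambda)r_i+\lambda q^t\big).$$

Write $D^t=D(p_1^t,\dots,p_n^t)$. Our objective is the *long-run diversity*
$$\overline D=\limsup_{T\to\infty}\frac1T\sum_{t<T}D^t .$$
We restrict either how far the model strays or how quickly it moves.

**Definition 1.** A schedule has *radius at most $I$* if, for some reference style $q^{\rm ref}$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}KL(q^t\|q^{\rm ref})\le I .$$
It has *speed at most $v$* if $\limsup_{T}\frac1T\sum_{t<T}\frac12\|q^{t+1}-q^t\|_1\le v$.

Every schedule has speed at most $1$ and, taking the uniform reference, radius at most $\log m$.

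**Proposition 2.1.** *Fix the rates and the schedule, and let $\overline D_\lambda$ be the long-run diversity at conformity $\lambda$. Then*
$$\overline D_\lambda\le(1-\lambda)D(r_1,\dots,r_n)+\lambda\overline D_1,$$
*with equality if the schedule avoids the supports of all the $r_i$.*

We therefore **set $\lambda=1$ from now on**. In this case a fixed model gives $D^t\to0$.

**Steady states.** Author $i$'s *memory* is the geometric distribution $g_i(s)=\alpha_i(1-\alpha_i)^s$ on $s=0,1,\dots$, with $0^0=1$. For a periodic schedule, extended to all $t\in\mathbb Z$, the *steady state* is
$$y_i^t=(g_i*q)^t=\sum_{s\ge0}g_i(s)\,q^{t-s}.$$
We write $\langle\cdot\rangle$ for the average over one period. Since $p_i^{t+1}-y_i^t\to0$, we have $\overline D=\langle D(y)\rangle$.

## 3 Limits on Diversity under a Shared Model

### 3.1 Disagreement requires an entropy gap

A slower author blends more versions of the model, and so has higher average entropy. The next lemma shows that this gap controls all disagreement between the two authors.

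**Lemma 3.1.** *For every periodic schedule and every pair with $\alpha_i\ge\alpha_j$,*
$$\langle KL(y_i\|y_j)\rangle\le\langle H(y_j)\rangle-\langle H(y_i)\rangle,\qquad \langle\|y_i-y_j\|_2^2\rangle\le\langle\|y_i\|_2^2\rangle-\langle\|y_j\|_2^2\rangle .$$

To pass from KL to JS, define for $x\in\mathbb R$
$$\psi(x)=\tfrac12\big[\log(1+e^{-x})+e^{-x}\log(1+e^x)\big],\qquad F(x)=\log2-\psi(x).$$

**Lemma 3.2.** *The function $F$ is increasing and concave, and $F(0)=0$. If $KL(p\|p')<\infty$, then $JS(p,p')\le F(KL(p\|p'))$. For nonempty sets $A\subseteq A'$, we have $JS(U(A),U(A'))=F(\log(|A'|/|A|))$.*

Together with Jensen's inequality, the two lemmas give
$$\langle JS(y_i,y_j)\rangle\le F\big(|\langle H(y_i)\rangle-\langle H(y_j)\rangle|\big).\tag{1}$$
Thus, however many features there are, authors can be separated only as far as their positions on a single entropy axis allow.

### 3.2 Nested repertoires are optimal

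One schedule can make (1) asymptotically tight for all pairs at once. It cycles through small sets of features inside a larger set, moves that set more slowly inside a still larger one, and so on. Each author follows one level of this hierarchy.

**Proposition 3.3.** *Let $1\le k_1\le\dots\le k_n\le m$ be integers and let $\varepsilon>0$. There are rates $\alpha_i$ and periodic sets $A_1^t\subseteq\dots\subseteq A_n^t\subseteq[m]$ with $|A_i^t|=k_i$ such that the schedule $q^t=U(A_1^t)$ satisfies $\langle\|y_i-U(A_i)\|_1\rangle\le\varepsilon$ for every $i$.*

This yields our main result.

**Theorem 3.4.** *For every $n\ge2$ and $I\ge0$, the supremum of $\overline D$ over all feature sets, all rates and all schedules of radius at most $I$ equals*
$$\Gamma_n(I):=\max_{h\in[0,I]^n}\ \operatorname{avg}_{i\ne j}F(|h_i-h_j|).$$
*The supremum is unchanged if we require that $KL(q^t\|q^{\rm ref})\le I$ at every step and that $D^t$ converges.*

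For example, $\Gamma_2(I)=F(I)$ and $\Gamma_3(I)=\frac13F(I)+\frac23F(I/2)$. Large populations are governed by the constant
$$K:=\frac{\pi^2}{12}+2\log2\approx2.209 .$$

**Corollary 3.5.**

*(i) The limit $\Gamma(I)=\lim_n\Gamma_n(I)$ exists, and $\Gamma\le\Gamma_n\le\frac n{n-1}\Gamma$. For $I>0$,*
$$\tfrac12F(I)\le\Gamma(I)\le F(I/2)\le\tfrac{\log2}4I,\qquad \frac K{I+5}\le\log2-\Gamma(I)\le\frac KI .$$

*(ii) The supremum $C_{n,m}$ of $\overline D$ over all rates and all schedules on $m$ features satisfies*
$$\log2-\frac K{\log m}-\frac{2K}{\log^2m}\le C_{n,m}\le\frac n{n-1}\Big(\log2-\frac K{\log m+5}\Big).$$

*(iii) The corresponding supremum for quadratic diversity is exactly*
$$\frac{\lfloor n^2/4\rfloor}{n(n-1)}\Big(1-\frac1m\Big).$$

Sharing a model therefore does not by itself force monoculture, even under full conformity. Diversity can come arbitrarily close to $\log 2$, although the number of features needed is exponential in the inverse of the gap.

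The two diversity measures behave differently here. Authors with arbitrary styles can reach $\widehat D\to1-1/m$ as $n\to\infty$, and a shared model can sustain only one quarter of this.

## 4 Optimal Schedules for a Given Population

The populations in Proposition 3.3 have widely separated rates. We now fix arbitrary rates $\alpha_1,\dots,\alpha_n$ and optimize the schedule alone.

### 4.1 A model with bounded speed

The *sliding window* of length $L<m$ is the schedule $q^t=U(\{t,t-1,\dots,t-L+1\}\bmod m)$. At each step it adopts one feature and retires the oldest, so its speed is $1/L$. Let $u_L=U(\{0,\dots,L-1\})$ and
$$V_L:=\operatorname{avg}_{i\ne j}JS(g_i*u_L,\ g_j*u_L).$$
Let $\Psi$ be the function on $(0,1]$ that interpolates linearly between the values $\Psi(1/L)=V_L$, for $L=1,2,\dots$.

**Theorem 4.1.** *For all rates and every $v\in(0,1]$, the supremum of $\overline D$ over all feature sets and all schedules of speed at most $v$ equals $\Psi(v)$. For $v=1/L$, the sliding window of length $L$ approaches it as $m\to\infty$. For other $v$, a mixture of two windows on disjoint features does.*

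In particular, the unconstrained supremum is $V_1=\operatorname{avg}_{i\ne j}JS(g_i,g_j)$, the diversity of the authors' memories. It is positive unless all rates are equal.

### 4.2 A model with bounded radius

A large feature set improves the optimum for a given population by at most a constant factor. Up to constants, the effects of the radius and of the population simply multiply.

**Theorem 4.2.** *Fix any rates, any $m\ge2$ and any $I>0$. Over schedules of radius at most $I$,*
$$10^{-4}\min\{1,I\}\,V_1\le\sup\overline D\le\min\{1,25I\}\,V_1 .$$
*The lower bound is achieved by alternating two styles during a fraction $\min\{1,I\}$ of the time, with a period that depends only on the median rate.*

We have not optimized these constants.

## 5 Quantitative Comparison and Illustrations

Take $100$ fully conforming authors, half with rate $0.05$ and half with rate $0.5$. These are the endpoints of the range simulated in [1]. Under the window of length $1$, each steady state is a cyclic shift of the author's memory reduced modulo $m$, and direct summation gives the following values.

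| Shared model | $\lim_t D^t$ |
|---|---|
| Fixed style | $0$ |
| Window of length $1$, $m=10$ | $\approx0.10$ |
| Window of length $1$, $m\to\infty$ (optimal) | $\approx0.20$ |

For scale, [1] reports about $0.057$ for a retrained shared model and $0.095$ for personalized models at $m=10$. Those figures concern a different, partly conforming population, and a window of length $1$ is an extreme schedule.

As $n\to\infty$, Section 3 places $C_{n,m}$ between $0.26$ and $0.34$ for $m=10$, and between $0.46$ and $0.56$ for $m=10^5$. Reaching $90\%$ of $\log 2$ requires more than $10^{11}$ features.

## 6 Conclusions, Limitations and Future Work

Adaptation rates have no effect on limiting diversity when the shared model converges. When the model keeps changing, they determine how much diversity is available. We found the exact supremum over all populations under a radius constraint, and for each population under a speed constraint.

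**Limitations and future work.**

*Fixed feature sets.* Theorems 3.4 and 4.1 allow $m$ to grow. For fixed $m$ we determine the quadratic optimum exactly, but the JS optimum only asymptotically or up to constants. We do not know whether the nested families of Proposition 3.3 give $C_{n,m}$ for all $n$ and $m$.

*Conformity and welfare.* Conformity is common and exogenous here. A changing style may also reduce legibility, and we have not weighed this cost in the strategic game of [1].

*Individual voice.* The diversity we study separates authors at a given time. It does not give them lasting styles of their own (Remark A.2).

## A Remarks and Further Clarifications

**Remark A.1 (Feedback rules).** The recursive shared model of [1] has the form $q^{t+1}=\beta q^t+(1-\beta)\mathcal B(p_1^{t+1},\dots,p_n^{t+1})$, and is analyzed there for a weighted average $\mathcal B$. For any simplex-valued $\mathcal B$, the trajectory is a schedule of speed at most $1-\beta$. Hence $\overline D\le\Psi(1-\beta)$ for every retraining rule with $\beta<1$.

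**Remark A.2 (Diversity without lasting signatures).** Summing the author update at $\lambda=1$ gives
$$\frac1T\sum_{t<T}(p_i^t-q^t)=\frac{p_i^0-p_i^T}{\alpha_iT}\to0 .$$
The authors' time-averaged styles therefore merge, even when $D^t$ stays close to $\log2$. A high value of $D^t$ alone is not evidence that individual voices have survived.

## B Omitted Proofs from Section 2

We use two facts throughout.

**(F1) Convexity.** We have $JS(p,p')=\sum_kJ(p_k,p_k')$, where
$$J(a,b)=\tfrac a2\log\tfrac{2a}{a+b}+\tfrac b2\log\tfrac{2b}{a+b}.$$
On $\mathbb R^2_{\ge0}$, the function $J$ is nonnegative, continuous, convex and homogeneous of degree one, and hence subadditive. Thus $D$ is jointly convex and, for fixed $m$, uniformly continuous. For a mixture of profiles supported on disjoint feature sets, the convexity inequality is an equality.

**(F2) Periodic approximation.** Given a schedule $q$, let $q_{(T)}$ repeat $q^0,\dots,q^{T-1}$, and let $y$ be its steady state. For $0\le t\le T$, the sequences $p_i^t$ and $y_i^{t-1}$ obey the same recursion, so $\|p_i^t-y_i^{t-1}\|_1\le2(1-\alpha_i)^t$. Uniform continuity gives
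$$\frac1T\sum_{t<T}D^t=\langle D(y)\rangle+o(1),$$
and likewise for $\widehat D$. If $q$ has radius at most $I$, then $q_{(T)}$ has radius at most $I+o(1)$. Upper bounds that are continuous in $I$ therefore need only be proved for periodic schedules.

**Proof of Proposition 2.1.** Let $x_i^t$ be the trajectory at $\lambda=1$. The vector $p_i^t-(1-\lambda)r_i-\lambda x_i^t$ is multiplied by $1-\alpha_i$ at each step, so it tends to zero. By (F1),
$$D^t\le(1-\lambda)D(r)+\lambda D(x^t)+o(1).$$
If the schedule avoids the supports of the $r_i$, the mass of each $x_i^t$ on those supports tends to zero. Equality then holds up to $o(1)$. Averaging over $t$ completes the proof. ∎

## C Omitted Proofs from Section 3

**Proof of Lemma 3.1.** Equal rates give equal steady states, so assume $\alpha_i>\alpha_j$. Delete the features that the schedule never uses, and put $z=g_j*y_i$. Since $\alpha_j<1$, all coordinates of $y_j^t$ and $z^t$ are positive.

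Let $\ell_i=(1-\alpha_i)/\alpha_i$ and $\tau=\ell_i/\ell_j\in[0,1)$. The generating function of $g_i$ is $G_i(\zeta)=1/(1+\ell_i(1-\zeta))$. Hence $1/G_i=\tau/G_j+1-\tau$, that is, $G_j=\tau G_i+(1-\tau)G_iG_j$. This gives the first identity below, and the recursion $z^t=(1-\alpha_j)z^{t-1}+\alpha_jy_i^t$ gives the second:
$$y_j^t=z^t+\tau(y_i^t-z^t),\qquad y_i^t-z^t=\ell_j(z^t-z^{t-1}).$$

Let $\phi$ be $-H$ or $\|\cdot\|_2^2$. Both are convex and differentiable on the positive orthant. The derivative of $\phi$ in the direction $y_i^t-z^t$ does not decrease as we move from $z^t$ to $y_j^t$. Therefore
$$\begin{aligned}
\nabla\phi(y_j^t)\cdot(y_i^t-y_j^t)&=(1-\tau)\,\nabla\phi(y_j^t)\cdot(y_i^t-z^t)\\
&\ge(1-\tau)\,\nabla\phi(z^t)\cdot(y_i^t-z^t)\\
&=(1-\tau)\ell_j\,\nabla\phi(z^t)\cdot(z^t-z^{t-1})\\
&\ge(1-\tau)\ell_j\,\big(\phi(z^t)-\phi(z^{t-1})\big).
\end{aligned}$$
The last expression sums to zero over a period. Consequently,
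$$\big\langle\phi(y_i)-\phi(y_j)-\nabla\phi(y_j)\cdot(y_i-y_j)\big\rangle\le\langle\phi(y_i)\rangle-\langle\phi(y_j)\rangle .$$
For the two choices of $\phi$, the quantity averaged on the left is $KL(y_i\|y_j)$ and $\|y_i-y_j\|_2^2$, respectively. ∎

**Proof of Lemma 3.2.** We have $\psi(0)=\log2$ and $\psi'(x)=-\frac12e^{-x}\log(1+e^x)$. This derivative is negative, and it is increasing because $\log(1+u)/u$ decreases in $u>0$. So $\psi$ is decreasing and convex on $\mathbb R$. Expanding the definition of $JS$ and applying Jensen's inequality,
$$\log2-JS(p,p')=\sum_{k:\,p_k>0}p_k\,\psi\Big(\log\frac{p_k}{p'_k}\Big)\ge\psi\big(KL(p\|p')\big).$$
For nested uniform distributions, the ratio $p_k/p_k'$ equals $|A'|/|A|$ throughout $A$, so equality holds. ∎

**Proof of Proposition 3.3.**

*The schedule.* Let $B$ be a large multiple of $m!$, and let $d_0(t),\dots,d_{2n-1}(t)$ be the base-$B$ digits of $t\bmod B^{2n}$, least significant first. Put $A_{n+1}^t=[m]$ and $k_{n+1}=m$. For $i=n,\dots,1$, list $A_{i+1}^t$ in increasing order. Let $A_i^t$ consist of $k_i$ cyclically consecutive entries of this list, starting at position $d_{2i-1}(t)\bmod k_{i+1}$. Set
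$$M_i=B^{2i-2},\qquad \alpha_i=\frac1{M_i\sqrt B},\qquad w_i^t=U(A_i^t).$$

Call $\{aM,\dots,aM+M-1\}$, for $a\in\mathbb Z$, an $M$-block. The construction has two properties.

- The sequence $w_i$ depends only on digits of index at least $2i-1$, so it is constant on $BM_i$-blocks.
- Averaging $w_l$ over the digit $d_{2l-1}$ gives $w_{l+1}$. Applying this for $l=1,\dots,i-1$ shows that $q-w_i$ sums to zero on every $M_i$-block.

*Faster levels average out.* Let $S^t$ be the sum of $q-w_i$ from the start of the $M_i$-block containing $t$ through time $t$. Then $q^t-w_i^t=S^t-S^{t-1}$ for all $t$, and $\|S^t\|_1\le2M_i$. Summation by parts, with $g_i(-1)=0$, gives
$$\|(g_i*(q-w_i))^t\|_1\le2M_i\sum_{s\ge0}|g_i(s)-g_i(s-1)|=4M_i\alpha_i=\frac4{\sqrt B}.$$

*The author's own level is tracked.* We have $w_i^{t-s}\ne w_i^t$ for at most a fraction $s/(BM_i)$ of the times $t$. The mean of $g_i$ is at most $1/\alpha_i$, so
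$$\langle\|g_i*w_i-w_i\|_1\rangle\le\frac2{\alpha_iBM_i}=\frac2{\sqrt B}.$$
Thus $\langle\|y_i-w_i\|_1\rangle\le6/\sqrt B$, which is at most $\varepsilon$ for large $B$. ∎

**Proof of Theorem 3.4.**

*Upper bound.* The function $\Gamma_n$ is continuous and nondecreasing, so by (F2) we may assume that $q$ is periodic. Put $\bar q=\langle q\rangle=\langle y_i\rangle$. Concavity of entropy gives
$$\langle H(q)\rangle\le\langle H(y_i)\rangle\le H(\bar q).$$
The length of this interval is
$$H(\bar q)-\langle H(q)\rangle=\langle KL(q\|q^{\rm ref})\rangle-KL(\bar q\|q^{\rm ref})\le I .$$
Averaging (1) over pairs gives $\overline D\le\Gamma_n(I)$.

*Lower bound.* Fix $m$ and $k_1\le\dots\le k_n$, and let $\varepsilon\to0$ in Proposition 3.3. By Markov's inequality, uniform continuity and Lemma 3.2,
$$\overline D\longrightarrow\operatorname{avg}_{i\ne j}F(|\log k_i-\log k_j|).\tag{2}$$
Take a maximizer $h_1\ge\dots\ge h_n$ in the definition of $\Gamma_n(I)$, and set $k_i=\lceil me^{-h_i}\rceil$. Then $KL(q^t\|U([m]))=\log(m/k_1)\le I$ for every $t$. As $m\to\infty$, the right side of (2) tends to $\Gamma_n(I)$.

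*Convergence of $D^t$.* Given one of these schedules, with period $T$, run all its phases side by side. That is, on the features $[m]\times\mathbb Z_T$ put $\tilde q^{\,t}(k,a)=q^{t+a}_k/T$. Its divergence from the uniform style is still $\log(m/k_1)$ at every step. Its steady state is $\tilde y_i^t(k,a)=y^{t+a}_{i,k}/T$, so (F1) gives $D(\tilde y^t)=\langle D(y)\rangle$ for all $t$. Hence $D^t$ converges to this value. ∎

**Proof of Corollary 3.5.**

*(i)* Define $\Gamma(I)=\sup_\mu\mathbb E\,F(|X-X'|)$, where $X,X'$ are independent with law $\mu$ on $[0,I]$. Sampling the $h_i$ independently from $\mu$ gives $\Gamma\le\Gamma_n$. Taking $\mu$ to be the empirical law of a maximizer gives $\frac{n-1}n\Gamma_n\le\Gamma$. Hence $\Gamma_n\to\Gamma$.

Equal masses at $0$ and $I$ give $\Gamma(I)\ge\frac12F(I)$. For every $\mu$,
$$\mathbb E|X-X'|=\int_0^I2\Pr(X\le u)\Pr(X>u)\,du\le I/2 .$$
Concavity and $F'(0)=\frac12\log2$ then give $\Gamma(I)\le F(I/2)\le\frac{\log2}4I$.

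For the remaining bounds, the substitution $u=e^{-x}$ shows that
$$2\int_0^\infty\psi(x)\,dx=\int_0^1\frac{\log(1+u)}u\,du+\int_0^1\log\Big(1+\frac1u\Big)du=K .$$
The uniform law on $[0,I]$ therefore has $\mathbb E\,\psi(|X-X'|)\le K/I$.

Conversely, for any $\mu$ and $\ell>0$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\ell-|X-X'|)_+=\int_{-\ell}^I\mu([u,u+\ell])^2\,du\ge\frac{\ell^2}{I+\ell}.$$
Since $\psi$ and $\psi'$ decay exponentially, integration by parts gives, for $x\ge0$,
$$\psi(x)=\int_0^\infty(\ell-x)_+\psi''(\ell)\,d\ell,\qquad\int_0^\infty\ell^2\psi''(\ell)\,d\ell=K,\qquad\int_0^\infty\ell^3\psi''(\ell)\,d\ell=6\int_0^\infty x\psi(x)\,dx .$$
From $\log(1+u)\le u$ we get $\psi(x)\le\frac12(e^{-x}+e^{-2x}+xe^{-x})$, so the last quantity is at most $39/4<5K$. Jensen's inequality for the probability density $\ell^2\psi''(\ell)/K$ now yields
$$\mathbb E\,\psi(|X-X'|)\ge\int_0^\infty\frac{\ell^2\psi''(\ell)}{I+\ell}\,d\ell\ge\frac K{I+5}.$$

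*(ii)* Put $I=\log m$. Every schedule has radius at most $I$, so the upper bound follows from Theorem 3.4 and (i).

For the lower bound, draw the $X_i$ independently and uniformly from $[0,I]$, and put $k_i=\lceil e^{X_i}\rceil\in[m]$. Then $0\le\log k_i-X_i\le e^{-X_i}$. The formula for $\psi'$ shows that $|\psi'|\le\psi$ on $\mathbb R$. So when $X_i\le X_j$,
$$\psi(\log k_j-\log k_i)\le\psi(X_j-X_i)\exp(e^{-X_i})\le\psi(X_j-X_i)\,(1+2e^{-X_i}).$$
It follows that
$$\mathbb E\,\psi(|\log k_i-\log k_j|)\le\frac K{I^2}\int_0^I(1+2e^{-x})\,dx\le\frac KI+\frac{2K}{I^2}.$$
Some realization has a pair average at most this large. Sort it and apply (2).

*(iii)* For a periodic schedule, the numbers $c_i=\langle\|y_i\|_2^2\rangle$ lie in $[1/m,1]$. Each threshold in this interval separates at most $\lfloor n^2/4\rfloor$ unordered pairs. By Lemma 3.1,
$$n(n-1)\langle\widehat D(y)\rangle\le\sum_{i<j}|c_i-c_j|\le\lfloor n^2/4\rfloor(1-1/m).$$
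By (F2), the bound extends to all schedules. Proposition 3.3 approaches equality when $k_i=1$ for $i\le\lfloor n/2\rfloor$ and $k_i=m$ otherwise. ∎

## D Omitted Proofs from Section 4

**Proof of Theorem 4.1.** Put $\Phi(L)=LV_L$ and $\Phi(0)=0$. Extend each $g_i$ by zero to the negative integers. For $E\subseteq\mathbb Z$, write $\gamma_{ij}(E)=\sum_{s\in E}(g_i(s),g_j(s))\in\mathbb R^2_{\ge0}$. Homogeneity of $J$ gives
$$\Phi(L)=\operatorname{avg}_{i\ne j}\sum_{s\in\mathbb Z}J\big(\gamma_{ij}(\{s,\dots,s+L-1\})\big).\tag{3}$$

*The sequence $\Phi$ is concave.* Pairs with equal rates contribute zero, so fix a pair with $\alpha_i>\alpha_j$. For $s\in\mathbb Z$ and $L\ge1$, let
$$\mathbf a=\gamma_{ij}(\{s\}),\qquad\mathbf b=\gamma_{ij}(\{s+1,\dots,s+L-1\}),\qquad\mathbf c=\gamma_{ij}(\{s+L\}).$$
We verify the quadrangle inequality [10, 11]
$$J(\mathbf b)+J(\mathbf a+\mathbf b+\mathbf c)\le J(\mathbf a+\mathbf b)+J(\mathbf b+\mathbf c).\tag{4}$$
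If $s<0$, then $\mathbf a=0$ and (4) is an equality. If $s\ge0$, monotonicity of the ratio $g_i/g_j$ gives $\mathbf b=x\mathbf a+x'\mathbf c$ for some $x,x'\ge0$. Then
$$\mathbf b=\frac{x(\mathbf a+\mathbf b)+x'(\mathbf b+\mathbf c)}{1+x+x'},\qquad\mathbf a+\mathbf b+\mathbf c=\frac{(1+x')(\mathbf a+\mathbf b)+(1+x)(\mathbf b+\mathbf c)}{1+x+x'}.$$
Applying subadditivity and homogeneity to both expressions and adding proves (4). Summing over $s$ and over pairs gives $\Phi(L-1)+\Phi(L+1)\le2\Phi(L)$.

Choose $L$ with $1/(L+1)\le v\le1/L$, and let $\ell\mapsto\kappa+\nu\ell$ be the line that agrees with $\Phi$ at $L$ and $L+1$. By concavity, $\Phi(\ell)\le\kappa+\nu\ell$ for all integers $\ell\ge0$, and in particular $\kappa\ge0$. The definition of $\Psi$ gives $\Psi(v)=\kappa v+\nu$.

*Schedules of point masses.* Suppose that $q$ has period $T$ and that each $q^t$ is concentrated on one feature. Split $\{0,\dots,T-1\}$ into maximal runs on which $q$ is constant, with lengths $\ell_1,\dots,\ell_R$. Their translates by multiples of $T$ partition $\mathbb Z$ into intervals $E$.

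The pair $(y^t_{i,k},y^t_{j,k})$ is the sum of $\gamma_{ij}(t-E)$ over the intervals that carry feature $k$. By subadditivity and continuity of $J$,
$$JS(y_i^t,y_j^t)\le\sum_EJ(\gamma_{ij}(t-E)).$$
As $t$ ranges over a period and $E$ over the translates of one run, $t-E$ ranges once over all intervals of that length. Hence (3) gives
$$T\langle D(y)\rangle\le\sum_{r=1}^R\Phi(\ell_r)\le\kappa R+\nu T.\tag{5}$$

*Arbitrary schedules.* Let $q$ have speed at most $v$. Chaining maximal couplings gives random features $Z_0,\dots,Z_{T-1}$ with $Z_t\sim q^t$ and
$$\Pr(Z_{t+1}\ne Z_t)=\tfrac12\|q^{t+1}-q^t\|_1 .$$
Repeat their point masses periodically. This random schedule has mean $q_{(T)}$, and its expected number of runs is at most $(v+o(1))T$. Steady states are linear in the schedule and $D$ is convex. By (5), the long-run diversity of $q_{(T)}$ is therefore at most $\kappa v+\nu+o(1)$. By (F2), $\overline D\le\Psi(v)$.

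*Lower bound.* Under the window of length $L$, the steady state $y_i^t$ is the law of $(t-S_i)\bmod m$, where $S_i\sim g_i*u_L$. So for every $t$, $JS(y_i^t,y_j^t)$ is the divergence between the laws of $S_i\bmod m$ and $S_j\bmod m$. As $m\to\infty$, these laws converge pointwise to those of $S_i$ and $S_j$. Since $J$ is nonnegative and continuous, Fatou's lemma gives $\liminf_m\overline D\ge V_L$.

Finally, write $v=\theta/L+(1-\theta)/(L+1)$ with $\theta\in[0,1]$. Run windows of lengths $L$ and $L+1$ on disjoint feature sets, with weights $\theta$ and $1-\theta$. The speed is $v$. By (F1), the diversity tends to $\theta V_L+(1-\theta)V_{L+1}=\Psi(v)$ as both sets grow. ∎

**Proof of Theorem 4.2.** Write $\mathrm{He}(p,p')=\|\sqrt p-\sqrt{p'}\|_2^2$ and $\Lambda(p,p')=\sum_k(p_k-p_k')^2/(p_k+p_k')$. Topsøe [12] proved that $\frac12\Lambda\le2JS\le(\log2)\Lambda$. Since $\mathrm{He}\le\Lambda\le2\,\mathrm{He}$ term by term,
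$$\tfrac14\mathrm{He}\le JS\le(\log2)\,\mathrm{He}.\tag{6}$$
We also use the standard inequality $\mathrm{He}\le KL$.

*Upper bound.* Theorem 4.1 gives $\overline D\le V_1$. For the other bound, assume by (F2) that $q$ is periodic. We claim that
$$\langle\mathrm{He}(y_i,y_j)\rangle\le9\,\mathrm{He}(g_i,g_j)\,\langle\mathrm{He}(q,q^{\rm ref})\rangle.\tag{7}$$
Together with (6), this gives $\overline D\le36(\log2)IV_1\le25IV_1$.

To prove (7), fix a time $t$ and a feature $k$, and put $c=\sqrt{q_k^{\rm ref}}$. Define sequences indexed by $s\ge0$:
$$a_s=\sqrt{g_i(s)},\qquad b_s=\sqrt{g_j(s)},\qquad f_s=\sqrt{q_k^{t-s}},\qquad e_s=f_s-c .$$
Products are entrywise and norms are in $\ell^2$, so $\|a\|=\|b\|=1$. Set
$$A=\|af\|=\sqrt{y_{i,k}^t},\qquad B=\|bf\|=\sqrt{y_{j,k}^t},\qquad\delta=\|a-b\|,\qquad N=\|(a-b)e\|.$$
Since $A^2-B^2=\sum_s(a_s^2-b_s^2)(f_s^2-c^2)$, the Cauchy–Schwarz inequality gives the first bound below. The triangle inequality gives the second:
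$$|A-B|(A+B)\le N(A+B+2c),\qquad|A-B|\le N+c\delta .$$
If $A+B\ge2c$, the first bound yields $|A-B|\le2N$. Otherwise, add $2c-A-B$ times the second bound to the first, obtaining
$$2c|A-B|\le4cN+c\delta(2c-A-B).$$
Also $c-A\le\|ae\|$ and $c-B\le\|be\|$. In both cases, therefore,
$$|A-B|\le2N+\tfrac\delta2\big(\|ae\|+\|be\|\big).$$
Now take the norm $\langle\sum_k(\cdot)^2\rangle^{1/2}$ over times and features, and let $\eta^2=\langle\mathrm{He}(q,q^{\rm ref})\rangle$. Period averages are invariant under time shifts, so $N$ has norm $\delta\eta$, while $\|ae\|$ and $\|be\|$ have norm $\eta$. Thus $A-B$ has norm at most $3\delta\eta$, which is (7).

*Lower bound without a radius constraint.* Put $x_i=\sqrt{1-\alpha_i}\in[0,1)$, and let $*$ denote an author with median rate. Let $L$ be the least positive integer with $x_*^L\le\frac12$, so that $x_*^{L-1}>\frac12$. Alternate between the point masses on two features, holding each for $L$ steps. Write $\xi_i=x_i^L$.

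At step $s\in[L]$ of a run, author $i$'s steady-state mass on the inactive feature is $\omega_s(x_i)^2$, where $\omega_s(x)=x^s/\sqrt{1+x^{2L}}$. For $s\ge L/2$ and $x\in[0,1]$,
$$\omega_s'(x)=\frac{x^{s-1}}{\sqrt{1+x^{2L}}}\Big(s-\frac{Lx^{2L}}{1+x^{2L}}\Big)\ge\frac{s-L/2}{\sqrt2}\,x^{L-1}.$$
Integrating between $x_i$ and $x_j$, squaring and averaging over $s$ gives
$$\langle\mathrm{He}(y_i,y_j)\rangle\ge\frac{(\xi_i-\xi_j)^2}{2L}\sum_{s=1}^L\Big(\frac sL-\frac12\Big)_+^2\ge\frac{(\xi_i-\xi_j)^2}{48}.\tag{8}$$

Next we compare each author with the median author. Put $\delta_i=|x_i-x_*|/(1-x_ix_*)$. Summing a geometric series gives
$$\mathrm{He}(g_i,g_*)=2\Big(1-\sqrt{1-\delta_i^2}\Big)\le2\delta_i^2 .$$
Moreover,
$$|\xi_i-\xi_*|=|x_i-x_*|\sum_{r<L}x_i^rx_*^{L-1-r}\ge|x_i-x_*|\,x_*^{L-1}\,\frac{1-(x_ix_*)^L}{1-x_ix_*}\ge\frac{\delta_i}4 .$$
The number $\xi_*$ is a median of the $\xi_i$, so it lies within one standard deviation of their mean. This gives the first inequality in
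$$\sum_{i,j}(\xi_i-\xi_j)^2\ge n\sum_i(\xi_i-\xi_*)^2\ge\frac n{32}\sum_i\mathrm{He}(g_i,g_*)\ge\frac1{64}\sum_{i,j}\mathrm{He}(g_i,g_j).$$
The last inequality holds because the mean of the vectors $\sqrt{g_i}$ minimizes the sum of squared distances to them. Combining this with (6) and (8),
$$\langle D(y)\rangle\ge\frac{V_1}{4\cdot48\cdot64\cdot\log2}\ge10^{-4}V_1 .$$

*Meeting the radius constraint.* Let $\theta=\min\{1,I\}$, and let $q^{\rm ref}$ be uniform on the two features. Divide time into epochs of lengths $1,2,3,\dots$. In the epoch of length $r$, run the alternation for $\lfloor\theta r\rfloor$ steps and then hold the model at $q^{\rm ref}$. The radius is at most $\theta\log2\le I$. During each alternating phase the authors approach the steady state geometrically, uniformly in their starting styles. Hence
$$\overline D\ge\theta\langle D(y)\rangle\ge10^{-4}\min\{1,I\}\,V_1 .\qquad∎$$
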